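# Can a Better Partial Oracle Help? Worst-Case Exploration Ratios in Robustness Verification of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural robustness of a graph neural network (GNN) can be verified by branching on edges and pruning with a polynomial-time *partial oracle*. The *exploration ratio* compares the exponent of the resulting search with that of exhaustive enumeration. We ask how far the best possible oracle can lower this ratio.

For sum and mean aggregation, it cannot lower it at all. Unless NP = coNP, a fixed three-layer network forces every polynomial-time oracle to make $2^{(1-o(1))n^2}$ calls on some $n$-vertex graphs. This holds for every branching order, even if the search also branches on ReLU phases. For max aggregation, interval propagation with a new edge-picking rule needs only $2^{O(n\log n)}$ calls.

The two lower bounds have different causes. With polynomially bounded integer features, every sum network can be verified in time $2^{O(n\log n)}$ by another method. Under the Exponential Time Hypothesis, some mean network cannot be verified in time $2^{o(n^2/\log^2 n)}$ by any method.

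## 1 Introduction

The prediction of a graph neural network depends on the edges of its input, so an adversary who inserts or deletes edges may be able to change it. Robustness verification asks whether this can happen, given a set $F$ of fragile edges and a budget. Exact verifiers have been built on mixed integer programming (MIP) [7, 12].

Lu, Tan and Benedikt [13] obtained a much faster verifier by a direct search. It decides one edge at a time, and at each step it consults a partial oracle: a sound polynomial-time test that may be inconclusive. They measure the search by its exploration ratio, the logarithm of the number of calls divided by $|F|+1$. Exhaustive search over $F$ has ratio about 1, while their tool averages between 0.27 and 0.49, depending on the benchmark. They also point out that a stronger oracle can save calls.

This raises a question that, to our knowledge, has not been studied. *For a fixed GNN, what is the best worst-case exploration ratio that any polynomial-time partial oracle can achieve?* The coNP-hardness proved in [13] excludes only polynomial-time search. Standard lower bounds for branch-and-bound concern particular relaxations, and so leave open that a cleverer oracle would help.

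We show that the answer depends on the aggregation function. The table gives worst-case bounds for $n$-vertex graphs with polynomially bounded integer features.

| Aggregation | Calls, with the best oracle and edge order | Time, with the best algorithm |
|---|---|---|
| max | $2^{O(n\log n)}$ | $2^{O(n\log n)}$ |
| sum | $2^{(1-o(1))n^2}$, unless NP = coNP | $2^{O(n\log n)}$ |
| mean | $2^{(1-o(1))n^2}$, unless NP = coNP | not $2^{o(n^2/\log^2 n)}$, under ETH |

Each upper bound holds for every fixed network, and each lower bound for one explicit network. Thus, when all pairs of vertices are fragile, the optimal asymptotic ratio is 0 for max and 1 for sum and mean. When only deletions are allowed, it is still 1 for sum and mean, and is strictly below 1 for each max network. For sum and mean we also find the exact ratio for every budget proportional to $|F|$.

Section 2 fixes the model. Section 3 proves the lower bound for all oracles, and Section 4 gives the rule for max aggregation. Section 5 considers algorithms that need not branch on edges. Sections 6 and 7 discuss related work and limitations. Proofs omitted from the body are in Appendix A.

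## 2 Preliminaries

A graph $G=(V,E,X)$ is directed, has no self-loops, and assigns a rational feature vector $X(v)$ to each vertex. We write $n=|V|$, and $\mathcal N(v)$ for the set of incoming neighbors of $v$, which we simply call its neighbors. Logarithms are binary.

**Definition 1 (GNN).** An $L$-layer GNN with dimensions $d_0,\dots,d_L$ and aggregation $\mathrm{aggr}\in\{\mathrm{sum},\mathrm{max},\mathrm{mean}\}$ computes $h^0(v)=X(v)$ and
$$h^\ell(v)=\mathrm{ReLU}\Big(C^\ell h^{\ell-1}(v)+A^\ell\,\mathrm{aggr}\{\!\{h^{\ell-1}(u):u\in\mathcal N(v)\}\!\}+b^\ell\Big)\in\mathbb Q^{d_\ell}.$$
The coefficients are rational, and the empty multiset aggregates to 0. A *neuron* is a triple $(v,\ell,i)$ with $\ell\ge1$. It is *active* if $h^\ell(v)[i]>0$.

The network is always fixed. We put $W=d_0+\dots+d_{L-1}$.

**Definition 2 (Instance).** An instance consists of a graph $G$, a vertex $v_0$, a class $c$, a set $F$ of ordered pairs of distinct vertices, and a budget $\Delta$. A graph is *admissible* if it arises from $G$ by flipping at most $\Delta$ pairs of $F$. It is an *attack* if, in addition, $h^L(v_0)[c']>h^L(v_0)[c]$ on it for some $c'$. The instance is *robust* if it has no attack.

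In the *deletion-only* model $F=E$. In the *all-pairs* model $F$ contains all $n(n-1)$ pairs. We impose no local budgets. A family of instances has *small features* if its features are integers of absolute value $n^{O(1)}$.

**Definition 3 (Partial oracle).** A *branch* is a list of decisions. Each declares a pair of $F$ present or absent, or declares a neuron active or inactive. Undecided pairs of $F$ are *unknown*.

A partial oracle maps an instance and a branch to SAT, UNSAT or UNKNOWN. It may answer SAT only if some attack agrees with the branch, and UNSAT only if none does. It must be conclusive when no pair is unknown or the decisions exhaust the budget.

Without neuron decisions, a branch describes an incomplete graph in the sense of [13]. Since the oracle sees the whole list, it can recompute anything cached along the current branch. It has no memory of other branches.

**Definition 4 (Search tree).** A search tree is a binary tree in which every inner node splits on an undecided pair or neuron, and the oracle is conclusive at every leaf. Its *exploration ratio* is the logarithm of its number of nodes, divided by $|F|+1$.

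The algorithm of [13] splits only on pairs, and only after the answer UNKNOWN. It stops at the first SAT, so on a robust instance it visits an entire search tree. Let
$$H(\rho)=\begin{cases}-\rho\log\rho-(1-\rho)\log(1-\rho)&\text{if }0<\rho\le 1/2,\\ 1&\text{if }1/2\le\rho\le1.\end{cases}$$
For $\Delta\le\rho|F|$, its tree has at most $\sum_{j\le\Delta}\binom{|F|}{j}\le2^{H(\rho)|F|}$ leaves, whatever the oracle.

## 3 Limits of lightweight robustness analysis

Our main result is that no oracle improves on this trivial exponent.

**Theorem 1.** *For each of sum and mean, there is a three-layer GNN, with dimensions $27,20,4,2$ and coefficients in $\{-1,0,1\}$, for which the following holds unless* NP = coNP.

*Fix a polynomial-time partial oracle, a rational $\rho\in(0,1]$, and either perturbation model. There are infinitely many robust instances with small features, $|F|=(1-o(1))n^2$ and $\Delta=\lfloor\rho|F|\rfloor$, on which every search tree has at least*
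$$2^{(H(\rho)-o(1))|F|}$$
*leaves.*

Some assumption is necessary: if P = NP, there is a polynomial-time oracle that is always conclusive.

The proof encodes CLIQUE so redundantly that, along suitable branches, a clique can be written into whichever edges remain unknown. An oracle that closes such a branch early has certified that there is no clique. If it never closes one early, the tree is large.

**A redundant encoding of cliques.** Let $\Gamma$ be an undirected graph on $\{1,\dots,N\}$, and let $3\le\kappa\le N$. Let $p$ be the least prime with $p\ge N^3$. Number the points of the affine plane $\Pi=\mathbb F_p^2$ from 1 to $g=p^2$.

**Definition 5 (Coloring).** A coloring $\chi$ assigns a color $\chi_\lambda(a)\in\{1,\dots,N\}$ to each line $\lambda$ and each point $a\in\lambda$. A set $S\subseteq\Pi$ is *rich* if, for some line $\lambda$, the map $\chi_\lambda$ takes all $N$ values on $S\cap\lambda$. The coloring is *good* if every set of at least $pN^2$ points is rich.

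A *conflict* is a non-collinear triple, or a pair of points whose colors on their common line are equal or non-adjacent in $\Gamma$.

Partitioning the lines of a finite geometry at random is a device from Ramsey theory [3, 19].

**Lemma 1.**

1. *If some set of $\kappa$ points contains no conflict, then $\Gamma$ has a $\kappa$-clique.*
2. *If $\Gamma$ has a $\kappa$-clique, then every rich set contains a conflict-free set of $\kappa$ points.*
3. *A good coloring exists.*

The first two parts hold for every coloring.

A *constraint* $(T,[\alpha,\alpha'])$ requires a function $\mu:\Pi\to\mathbb N$ to satisfy $\alpha\le\sum_{a\in T}\mu(a)\le\alpha'$. We use three kinds:

- $(\{a\},[0,1])$ for each point $a$;
- $(T,[0,|T|-1])$ for each conflict $T$;
- $(\Pi,[\kappa,\kappa])$.

Their common solutions are exactly the indicator functions of conflict-free $\kappa$-sets.

**The instance.** Put $z=g^3$ and $s=gz$. The graph $G$ has the following vertices.

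- One *anchor*, with no neighbors.
- $z$ *counters* for each point. The neighbors of a counter are the anchor and the other $s-1$ counters.
- One *tester* for each constraint $(T,[\alpha,\alpha'])$. Its neighbors are the anchor and the counters of the points in $T$.
- The *root* $v_0$, whose neighbors are all other vertices.

Edges between counters are *data edges*. Since $s\le n\le s+g^3$, in both models we have $|F|=(1+o(1))s^2=(1-o(1))n^2$ as $N\to\infty$. Let
$$b=\lfloor\min(\rho,1/2)(s-1)\rfloor-1,\qquad D=s-1-b.$$
We take $N$ large enough that $b\ge0$.

The anchor has *signature* $\sigma=(1,0,\dots,0)\in\mathbb N^8$. Every other vertex has signature $(0,1,a,a^2,\dots,a^6)$. Here the *label* $a$ is the number of its point if it is a counter, and is 0 otherwise. On a perturbed graph, define
$$x(v)=\mathrm{aggr}\{\!\{\sigma(u):u\in\mathcal N(v)\}\!\},\qquad q(v)=x(v)[2],\qquad y(v)=\mathrm{aggr}\{\!\{q(u):u\in\mathcal N(v)\}\!\}.$$

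For sum, let $\psi(k)=k$ and $\nu_T=1$. For mean, let $\psi(k)=k/(k+1)$ and $\nu_T=|T|z+1$. A vertex whose neighbors are the anchor and $k$ other vertices then has $q=\psi(k)$. Put
$$\eta=\psi(D)-\psi(D-1),\qquad Y_T(j)=\frac{|T|z\,\psi(D)-j\eta}{\nu_T}.$$

**Definition 6 (Valid graph).** A perturbed graph is valid if:

- **(V1)** at every vertex other than a counter, $x$ has the same value as in $G$;
- **(V2)** at every counter, $\psi(D-1)\le q\le\psi(D)$;
- **(V3)** at the tester of $(T,[\alpha,\alpha'])$, we have $Y_T(\alpha')\le y\le Y_T(\alpha)$.

Call a counter *marked* if $q=\psi(D-1)$. Let $\mu(a)$ be the number of marked counters of the point $a$.

**Lemma 2.** *A vertex other than a counter satisfies (V1) if and only if it has the same neighbors as in $G$. Given (V1) and (V2), condition (V3) holds if and only if $\mu$ is the indicator function of a conflict-free $\kappa$-set.*

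**Lemma 3.** *There is a GNN of the form in Theorem 1, depending only on the aggregation, and there are small features for $G$, such that with $c=1$ an admissible graph is an attack exactly when it is valid. There is also a set $\mathcal P$ of neurons such that, in every valid graph, the active neurons are exactly those of $\mathcal P$. The instance and $\mathcal P$ are computable from $(\Gamma,\kappa,\chi)$ in polynomial time.*

All attacks therefore share one activation pattern. This is why branching on neurons does not help.

**Short branches are certificates.** A *base graph* arises from $G$ by deleting exactly $b$ data edges into each counter, leaving $D$. There are $\beta^s$ base graphs, where $\beta=\binom{s-1}{b}$.

A branch *follows* a base graph $G_0$ if its decisions on pairs agree with $G_0$ and its decisions on neurons agree with $\mathcal P$. A point is then *free* if one of its counters has an incoming data edge that is present in $G_0$ and unknown in the branch.

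**Lemma 4.** *Suppose that a branch follows a base graph, the set of free points is rich, and the oracle answers UNSAT. Then $\Gamma$ has no $\kappa$-clique.*

*Proof.* Otherwise Lemma 1 gives a conflict-free set of $\kappa$ free points. For each of them, delete from the base graph one unknown data edge into one of its counters. The resulting graph is valid by Lemma 2. It is admissible, because its number of deletions is
$$sb+\kappa\le s(b+1)\le\rho s(s-1)\le\rho|F|.$$
By Lemma 3, it is an attack whose active neurons are those of $\mathcal P$. It agrees with the branch, contradicting UNSAT. ∎

*Proof of Theorem 1.* Suppose that $\Gamma$ has no $\kappa$-clique and $\chi$ is good. The instance is robust by Lemmas 1–3, so every leaf of a search tree is UNSAT. Each base graph is followed by the branch to exactly one leaf.

Suppose that a base graph $G_0$ has fewer than $pN^2$ free points at its leaf. Take a counter of a point that is not free. All $D$ of its incoming data edges in $G_0$ have been declared present. Any other base graph at the same leaf contains these $D$ edges, and so has exactly the same edges into this counter. The number of base graphs at this leaf is therefore at most
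$$\beta^{zpN^2}\le\beta^{s/N}.$$
Consequently, if the tree has fewer than $\beta^{s(1-1/N)}$ leaves, then some base graph has a rich set of free points at its leaf.

Now consider the following certificate that $\Gamma$ has no $\kappa$-clique: a coloring, a base graph, and a branch that satisfy the hypotheses of Lemma 4. It has polynomial length. It can be checked in polynomial time with one oracle call. It is sound whether or not the coloring is good.

Since NP ≠ coNP, infinitely many no-instances $(\Gamma,\kappa)$ have no such certificate. For each of them, take any good coloring. Every search tree of the resulting instance has at least $\beta^{s(1-1/N)}$ leaves. The theorem follows, since $\log\beta=(H(\rho)-o(1))s$ and $|F|=(1+o(1))s^2$. ∎

**Takeaways.** The proof uses only that UNSAT answers have short, efficiently checkable certificates. It therefore also covers a MIP solver that branches only on edge and ReLU indicator variables, provided each leaf is closed by such a certificate. An example is an LP dual solution together with a polynomial-size derivation of cutting planes.

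For sum, once (V1) is imposed, (V2) and (V3) are linear inequalities in the $m=s(s-1)$ data edges. The same proof thus applies to 0/1 integer programming. Unless NP = coNP, variable branching with *any* sound polynomial-time infeasibility test needs $2^{(1-o(1))m}$ leaves on infinitely many programs with $m$ variables and size polynomial in $m$.

## 4 Edge picking for max aggregation

For max aggregation, the oracle of [13] is already enough. It propagates an interval for each feature through the network.

For one coordinate of an aggregate, let $S_1$ and $S_2$ contain the bounds of the certain and the unknown neighbors, taking upper or lower bounds as appropriate. If $S_1\ne\emptyset$, the upper bound is $\max(S_1\cup S_2)$ and the lower bound is $\max S_1$. Otherwise they are the maximum and the minimum of $S_2\cup\{0\}$.

The oracle answers SAT if setting every unknown pair as in $G$ gives an attack. Failing that, it answers UNSAT if the budget is exhausted, or if the lower bound for class $c$ at $v_0$ is at least the upper bound for every other class. (For soundness, this description departs from the printed text of [13] in the last comparison and in including 0 in the upper bound.)

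Measure distances to $v_0$ in $(V,E\cup F)$. Call a triple $(\ell,v,i)$ *open* if $v$ has distance at most $L-\ell$, and the two bounds on coordinate $i$ of its layer-$\ell$ aggregate differ.

**Definition 7 (Largest neighbor first).** Choose an open triple $(\ell,v,i)$ with $\ell$ least. Split on the unknown pair $(u,v)$ for which $h^{\ell-1}(u)[i]$ is largest.

Because $\ell$ is least, the values being compared are known exactly. Declaring the chosen edge present closes the triple for the rest of the branch. This can happen only $W$ times at each vertex.

**Theorem 2.** *Fix a max GNN, and let $f_v$ be the number of fragile pairs entering $v$. On every instance, the interval oracle with the rule of Definition 7 produces a tree with at most*
$$\prod_{v:\ \mathrm{dist}(v,v_0)<L}\ \sum_{j\le W}\binom{f_v}{j}\ \le\ n^{Wn}$$
*leaves. In the all-pairs model, the exploration ratio is therefore $O(W\log n/n)$. In the deletion-only model there are at most $2^{(1-\varepsilon)|F|+1}$ leaves, where $\varepsilon=\frac14(10W)^{-L}$.*

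No restriction on the features is needed. Max was the hardest aggregation in the node classification experiments of [13], yet it is the only one with a nontrivial worst-case ratio.

## 5 Beyond branching on edges

For sum, Theorem 1 reflects a limitation of the search, since the problem itself is much easier. One can enumerate the values of the aggregates instead of the edges. Once these values are fixed, the choices of neighbors at different vertices interact only through the budget.

**Theorem 3.** *For every sum GNN, robustness of instances with small features is decidable in time $2^{O(n\log n)}$ and polynomial space.*

This fails for mean, where an average of fractions with different denominators can carry almost $n$ bits. Recall that the Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on $t$ variables cannot be solved in time $O(2^{\delta t})$.

**Theorem 4.** *There is a mean GNN for which, under ETH, robustness cannot be decided in time $2^{o(n^2/\log^2 n)}$. This holds for deletion-only instances with small features and $\Delta=|F|$.*

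In the proof, a vertex stores $r$ bits as a subset sum of the reciprocals of $r$ primes. A single comparison then checks $r$ equations at once. Wojtczak [18] used prime denominators in a similar way to prove strong NP-hardness of problems over the rationals. We combine this idea with a routing network to fit a formula of size $\Theta(r^2)$ into $O(r\log r)$ vertices.

## 6 Additional related work

Lu, Tan and Benedikt [13] prove coNP-completeness for fixed sum and mean networks by reduction from subset sum. Sandrock, Gärtner and Malhotra [16] classify explanation queries for fixed GNNs, including counterfactual changes, and give algorithms parameterized by treewidth. Liu, Lu and Kwiatkowska [12] give tight bounds for a single max or mean aggregation step. None of these results determines the size of the search.

Partial oracles are close to the subsolvers that define backdoors [17]. Hemaspaandra and Narváez [6] show that a backdoor can be easy to find and hard to exploit. Unconditional exponential lower bounds are known for branch-and-bound with LP relaxations [2, 10], for DPLL [15], and for myopic DPLL with a cut heuristic [9]. Each restricts how a branch may be closed. Theorem 1 is conditional, but it allows every sound polynomial-time test and attains the exact exponent.

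Reductions whose yes-instances stay satisfiable after some variables are fixed appear in Gottlob's work on supersymmetric formulas [4] and in the study of robust satisfiability [5]. There a constant number of variables is fixed. Our argument needs satisfiability to survive, along suitable branches, when all but a vanishing fraction are fixed.

## 7 Conclusion

In the worst case, a better polynomial-time oracle does not lower the exploration ratio of sum or mean networks. For max networks, a suitable edge order does. For sum networks, the remedy is to branch on aggregate values. For mean networks, ETH limits the gain from any method to logarithmic factors in the exponent.

Our lower bounds concern directed node classification, with constructed networks, large dense graphs and large budgets. They are consistent with the good performance reported in [13] on sparse benchmarks with small budgets, and we have not evaluated our algorithms experimentally. We leave open the optimal ratio on sparse graphs, the lower bounds for undirected graphs, and the best $\varepsilon$ in Theorem 2.

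## A Missing proofs

### A.1 Proof of Lemma 1

A conflict-free set of $\kappa\ge3$ points lies on one line. Its colors on that line are distinct and pairwise adjacent, which proves part 1.

For part 2, take a line on which the rich set has every color, and choose one point for each vertex of the clique.

For part 3, choose all colors independently and uniformly. The plane has $p^2+p$ lines, with $p+1$ through each point. Fix $S$ with $|S|\ge pN^2$. If $S$ is not rich, we can name on each line a color that $S$ misses. There are $N^{p^2+p}$ ways to name these colors, and each is missed with probability
$$(1-1/N)^{(p+1)|S|}\le e^{-(p^2+p)N}.$$
There are at most $2^{p^2}$ sets $S$. So the coloring fails to be good with probability at most $(2Ne^{-N})^{p^2+p}$, which is less than 1 for $N\ge3$. ∎

### A.2 Proof of Lemma 2

Unchanged neighbors clearly give (V1). For the converse, first consider the anchor. It has $x=0$ in $G$, and any neighbor would make its second coordinate positive.

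Now let $v$ be the root or a tester, with $x(v)$ unchanged. The first coordinate shows that the anchor is still a neighbor. For mean, it also shows that the number of neighbors is unchanged. So for either aggregation the *sum* of the neighbors' signatures is unchanged. Hence every polynomial of degree at most 6 has the same sum over the labels of the non-anchor neighbors as it does in $G$. In particular, the number of these neighbors is unchanged. There are three cases.

- The root has $n-1$ neighbors, so it has all other vertices.
- For a tester with $|T|\le3$, the nonnegative polynomial $\prod_{a\in T}(t-a)^2$ sums to zero. All non-anchor neighbors therefore have labels in $T$. There are $|T|z$ of them, so they are all the counters of $T$.
- For the tester of $\Pi$, the labels sum to the total over all vertices, so every counter is a neighbor. The count excludes any further vertex.

Next assume (V1) and (V2). For mean, a counter without the anchor has $q\in\{0,1\}$, which (V2) excludes because $D\ge2$. So for either aggregation, each counter has $q=\psi(k)$ for an integer $k$. As $\psi$ is strictly increasing, $k\in\{D-1,D\}$.

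The anchor has $q=0$. The tester of $T$ therefore has $y=Y_T\big(\sum_{a\in T}\mu(a)\big)$. Since $Y_T$ is strictly decreasing, (V3) says exactly that $\mu$ satisfies all the constraints. ∎

### A.3 Proof of Lemma 3

Validity says that each of the nine coordinates of $(x(v),y(v))$ lies in a prescribed interval $[\mathrm{lo},\mathrm{hi}]$ with nonnegative endpoints. For unconstrained coordinates we use $[0,n^3]$, which always contains the value. The 27 features of $v$ are its signature, the 18 endpoints, and $w=n^{-5}$.

For a coordinate with value $t$, its two *violations* are $\mathrm{ReLU}(\mathrm{lo}-t)$ and $\mathrm{ReLU}(t-\mathrm{hi})$. The layers are as follows.

- **Layer 1** computes $q(v)$ and the 16 violations of $x(v)$. It copies $w$ and the two endpoints for $y(v)$.
- **Layer 2** computes the sum of those 16 violations, and the two violations of $y(v)$. It copies $w$. Let $\mathrm{pen}(v)$ be the sum of its first three outputs.
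- **Layer 3** outputs $\big(\mathrm{pen}(v)+\mathrm{aggr}\{\!\{\mathrm{pen}(u):u\in\mathcal N(v)\}\!\},\ w\big)$.

On a valid graph the root outputs $(0,w)$, so an admissible valid graph is an attack.

Suppose the graph is not valid. A failure of (V1) or (V2) is a nonzero difference of two fractions with denominators at most $n$, so it gives a violation of at least $n^{-2}$. If both hold, then by the proof of Lemma 2 a failure of (V3) gives a violation of at least $\eta/\nu_T\ge n^{-3}$.

If the root fails (V1), its first output is at least $n^{-2}$. Otherwise all other vertices are its neighbors, and its first output is at least $n^{-4}$. In both cases this exceeds $w$, so the graph is not an attack.

In a valid graph, all violation and penalty neurons are inactive. The neuron for $q$ is active everywhere except at the anchor. A copying neuron is active exactly when the feature it copies is positive. This describes $\mathcal P$ using the instance alone.

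Finally, the network has no biases. Scaling all features by a positive number thus changes neither the attacks nor the active neurons. Scaling by
$$n^5(n-1)D(D+1)(z+1)(2z+1)(3z+1)(s+1)$$
makes the features integers of size at most $n^{15}$. Since $p\le2N^3$, the construction takes polynomial time. ∎

### A.4 Proof of Theorem 2

Suppose that no triple is open in layers $1,\dots,j$. By induction on $j$, the bounds on $h^j(u)$ coincide whenever $u$ has distance at most $L-j$.

If no triple is open at all, the output at $v_0$ is known exactly, and one of the oracle's tests succeeds. Otherwise the rule chooses a triple $(\ell,v,i)$, and $h^{\ell-1}$ is known exactly at every possible neighbor of $v$. Some pair entering $v$ is unknown, since otherwise the triple would not be open. So the rule is well defined.

When the chosen edge is declared present, $S_1$ is nonempty and contains a value at least as large as every member of $S_2$. The two bounds then coincide. Further decisions only shrink intervals, so the triple never reopens.

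There are at most $W$ triples at $v$, so each branch declares at most $W$ pairs entering $v$ present. Two different leaves declare different sets of pairs present, because they disagree where their branches separate. This gives the product bound. Each factor is at most $(f_v+1)^W\le n^W$.

Now let $F=E$. Call a vertex *heavy* if it has more than $10W$ neighbors, and *light* otherwise. Let $m$ count the edges entering vertices at distance less than $L$, and let $m'$ count those among them that enter heavy vertices. A heavy vertex contributes a factor of at most $2^{H(0.1)f_v}\le2^{f_v/2}$. So there are at most $2^{m-m'/2}$ leaves.

Take one of the $m$ edges that enters a light vertex, and continue along a shortest path to $v_0$. Stop just before the first heavy vertex, or at $v_0$ if there is none. There are at most $m'+1$ possible stopping vertices. From the stopping vertex, the original edge is reached backwards along at most $L$ edges, each entering a light vertex. With $C=2(10W)^L$, this gives
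$$m\le m'+(m'+1)\sum_{j=1}^L(10W)^j\le C(m'+1).$$
Hence $m-m'/2\le(1-\frac1{2C})m+\frac12\le(1-\varepsilon)|F|+1$. ∎

### A.5 Proof of Theorem 3

Let $Q$ be a common denominator of the network's coefficients. On every perturbed graph, each coordinate of $h^\ell$ is a multiple of $Q^{-\ell}$ of absolute value $n^{O(1)}$. So the *profile*
$$a(v)=\sum_{u\in\mathcal N(v)}\big(h^0(u),\dots,h^{L-1}(u)\big)\in\mathbb Q^W$$
lies in a known set of size $n^{O(1)}$.

Enumerate all $n^{O(n)}$ assignments of profiles to vertices. For each, compute the features it implies through Definition 1. Discard it unless some class beats $c$ at $v_0$.

For each $v$, find the least number of fragile pairs entering $v$ that must be flipped so that the implied features of its neighbors sum to $a(v)$. This is a subset-sum problem in fixed dimension with polynomially many partial sums. The standard dynamic program (cf. [14]) solves it in polynomial time. Report an attack if all these minima exist and their total is at most $\Delta$.

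The profiles of an actual attack pass this test. Conversely, suppose an assignment passes. The chosen neighborhoods form an admissible graph. By induction on the layers, its features are the implied ones, so it is an attack. ∎

### A.6 Proof of Theorem 4

We use two standard facts.

- Under ETH, positive 1-in-3-SAT with $M$ clauses has no $2^{o(M)}$-time algorithm. This follows from the sparsification lemma [8] and the usual linear-size reduction from 3-SAT.
- Every permutation of $\{0,1\}^m$ can be written as $\tau_1\circ\dots\circ\tau_{2m-1}$, where each $\tau_t$ is a permutation with $\tau_t(u)\in\{u,u\oplus e_t\}$ for a unit vector $e_t$. The factors can be found in time polynomial in $2^m$. This is Beneš routing [1, 11].

**Equations between sets.** Take the least $k\ge2$ such that $r=2^k$ satisfies $r^2\ge4M$. Pad the formula to $r^2/4$ clauses using fresh variables.

Index an $r\times r$ matrix by $\{0,1\}^k\times\{0,1\}^k$, and divide its rows into groups of four. Assign each clause its own column of a group, and put its three variable occurrences in the first three rows. Let $\pi$ cyclically permute the occurrences of each variable and fix all other positions. The formula is satisfiable exactly when some 0/1 matrix $U$ has $U\circ\pi=U$, and the first three rows of each group sum to the all-ones row.

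Factor $\pi=\tau_1\circ\dots\circ\tau_K$, with $K=4k-1$. Each $\tau_t$ swaps some pairs $\{u,u\oplus e_t\}$ and fixes the other positions. Introduce 0/1 matrices $A_t$, supported on the positions that $\tau_t$ fixes, and $B_t$, supported on those it moves. With indices modulo $K$, require
$$A_{t+1}(u)+B_{t+1}(u)=A_t(u)+B_t(u\oplus e_t)\quad\text{for all }u.$$
For $U_t=A_t+B_t$, this says $U_{t+1}=U_t\circ\tau_t$. A matrix $U_1$ thus extends to a solution exactly when $U_1\circ\pi=U_1$. We also impose the clause condition on $A_1+B_1$.

Regard each row of each $A_t$ and $B_t$ as a *register* $R$. It holds an arbitrary subset $S_R$ of a prescribed set $J_R$ of columns. Its *shift* $\theta_R$ is the column part of $e_t$ for a row of $B_t$, and is 0 for a row of $A_t$. Add one constant register, which holds all columns and has shift 0. Read row by row, our conditions are $O(rk)$ equations between vectors, of the form
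$$\sum_{R\text{ on the left}}\mathbf 1_{S_R}=\sum_{R\text{ on the right}}\mathbf 1_{S_R\oplus\theta_R},$$
with at most six registers on each side.

**Equations between numbers.** Assign the first $r$ primes $p_j\ge7$ to the columns. They are $O(r\log r)$. Let $P=\prod_jp_j$, and put
$$\mathrm{val}(R)=\sum_{j\in S_R}\big(1/p_j,\ 1/p_{j\oplus\theta_R}\big).$$
The *discrepancy* of an equation is the sum of the first coordinates on its left, minus the sum of the second coordinates on its right.

The discrepancy equals $\sum_j\epsilon_j/p_j$, where $\epsilon_j\in\{-6,\dots,6\}$ is the error in column $j$. If it is zero, multiplying by $P$ and reducing modulo $p_j$ gives $\epsilon_j=0$. So it vanishes when the equation holds, and otherwise has absolute value at least $1/P$.

By the Chinese remainder theorem, there are $0\le\gamma_j<p_j$ such that $\sum_j\gamma_j/p_j-1/P$ is an integer in $[0,r)$. Subtracting a multiple of one prime from its numerator, we obtain
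$$\sum_j\gamma_j/p_j=1/P,\qquad|\gamma_j|\le r\max_i p_i.$$

**The graph.** There are *sources*, which have no neighbors, and *gates*. The sources consist of a shared pool of dummies and a private anchor for each gate. Every gate has its anchor as a neighbor, and has a *quota*. A subgraph is *regular* if each gate keeps its anchor and has exactly its quota of neighbors.

Each vertex carries a pair $m_0$ of integers, which is $(0,0)$ unless stated otherwise. Let $m_{i+1}(v)$ be the mean of $m_i$ over the neighbors of $v$. Sources thus have $m_i=0$ for $i\ge1$. The gates are as follows.

| Gate | Neighbors besides its anchor | Quota | Value in a regular subgraph |
|---|---|---|---|
| Fraction $(\alpha,\alpha',p)$, whose anchor carries $(\alpha,\alpha')$ | $p-1$ dummies | $p$ | $m_1=(\alpha,\alpha')/p$ |
| Column $(j,\theta)$ | fractions $(1,0,p_j)$ and $(0,1,p_{j\oplus\theta})$ | $3$ | $m_2=(1/p_j,\,1/p_{j\oplus\theta})/3$ |
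| Register $R$ | columns $(j,\theta_R)$ for $j\in J_R$, and $r$ dummies | $r+1$ | $m_3=\mathrm{val}(R)/(3(r+1))$ |
| Side of an equation | its registers, padded to the quota with dummies | $7$ | $m_4=\sum_R\mathrm{val}(R)/(21(r+1))$ |
| Equation | its two sides | $3$ | see below |
| Threshold | all fractions $(\gamma_j,0,p_j)$, padded likewise | $63(r+1)$ | $m_2[1]=1/(63(r+1)P)$ |
| Root $v_0$ | all other gates | its in-degree | |

The constant register has all $r$ columns as neighbors, and no dummies. In a regular subgraph, only non-constant registers lose incoming edges. Such a register can keep any subset $S_R\subseteq J_R$ of its columns, together with $r-|S_R|$ dummies.

Let $\omega$ equal $m_4[1]$ at left sides, $-m_4[2]$ at right sides, and 0 elsewhere. Let $\bar\omega(v)$ be the mean of $\omega$ over the neighbors of $v$. At an equation gate of a regular subgraph, $\bar\omega$ is the discrepancy divided by $63(r+1)$.

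There are at most $k+1$ shifts, and $O(r\log r)$ dummies suffice. Hence $r\le n=O(r\log r)$. On every subgraph, all the values above have absolute value at most $n^2$.

**The network.** Give the anchor of each gate a *weight* of $n^4$ times the gate's quota, and give all other vertices weight 0. At a gate $v$, let $\mathrm{irr}(v)$ be the absolute difference between $n^4$ and the mean weight of its neighbors. It is 0 if $v$ keeps its anchor and meets its quota, and is at least $n^3$ otherwise. At sources let $\mathrm{irr}=0$. Define
$$\mathrm{loss}(v)=\mathrm{irr}(v)+[v\text{ is an equation}]\,|\bar\omega(v)|-[v\text{ is the threshold}]\,m_2(v)[1],$$
$$Z(v)=\mathrm{irr}(v)+\mathrm{mean}\{\!\{\mathrm{loss}(u):u\in\mathcal N(v)\}\!\}.$$
The output is $(\mathrm{ReLU}(Z),\mathrm{ReLU}(-Z))$, and $c=1$. A subgraph is thus an attack exactly when $Z(v_0)<0$.

One fixed mean GNN performs this computation from small features. It stores each signed value as the difference of two nonnegative channels. The number $n^4$ in $\mathrm{irr}$ is a feature, set to 0 at sources. To keep a value $t\in[-n^2,n^2]$ only at vertices of a given kind, it computes
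$$\mathrm{ReLU}(t+\zeta)-\mathrm{ReLU}(t-\zeta)-\zeta,$$
where the feature $\zeta$ is $n^2$ at those vertices and 0 elsewhere. Everything else is a fixed sequence of means, linear maps and ReLUs.

**Correctness.** Only the threshold can have negative loss, and the term responsible is at least $-n^2$. If the root is irregular, then $Z(v_0)\ge n^3-n^2>0$. If the root is regular but another gate is not, the losses of the root's neighbors sum to at least $n^3-n^2$, and again $Z(v_0)>0$.

In a regular subgraph, $Z(v_0)$ has the sign of
$$\sum_{\text{equations}}|\text{discrepancy}|-\frac1P.$$
This is negative exactly when all equations hold. So an attack exists if and only if the formula is satisfiable.

Finally, $n^2/\log^2n=O(r^2)=O(M)$. An algorithm running in time $2^{o(n^2/\log^2n)}$ would therefore contradict ETH. ∎
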